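# Sharp Rates for the Graph Cover Characterization of MAP Relaxations in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruozzi characterized the local relaxation of MAP inference in a continuous Markov random field as a supremum of MAP values over graph covers of all degrees. The characterization gives no bound on the degree that is needed. We determine the worst-case error of covers of degree $M$, up to constant factors, for every dimension $d$ of the state space $[0,1]^d$, every Hölder smoothness $s$ of the log-potentials, and every bound on the factor size. The error is of order $M^{-\min\{1,\,s/d,\,2/d\}}$ with exactly one exception: for scalar Lipschitz models with a factor on three or more variables, it is of order $\sqrt{\log M}/M$. The constants do not depend on the graph. As a consequence, we find the worst-case degree of the smallest cover that witnesses an integrality gap of a given size. We also show that, on unbounded state spaces, the characterization holds under a growth condition and can fail without one.

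## 1 Introduction

MAP inference asks for the most probable assignment of a graphical model. The problem is NP-hard, and a standard approximation optimizes over local distributions, one per factor, that need only agree on single variables. For continuous variables this relaxation is an infinite-dimensional linear program, and one would like to know when it is tight [1; 2].

Graph covers give a combinatorial answer. For finite state spaces, the rational points of the relaxation correspond to assignments on finite covers [3; 4]. The main theorem of Ruozzi [1, Theorem 3.1] is the continuous version: the value of the relaxation is the supremum of the normalized MAP values of all finite covers. Thus the relaxation fails to be tight exactly when some cover does better than the base model. The proof passes to a limit and does not say how large that cover must be. For Gaussian models, degree two is enough [5]. Later work extends the cover method to partition functions [6] and approximates the relaxation through finite-dimensional duals [7]. We know of no earlier bound on the cover degree for general continuous models.

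In this work, we replace the supremum by an estimate that holds at every degree $M$, and we prove that the estimate is optimal. Smoothness helps up to two derivatives and no further. The size of the factors affects the rate only for scalar Lipschitz models. No fixed degree decides tightness, even for smooth pairwise models on five scalar variables.

The closest quantitative results concern the approximation of one measure by $M$ points of equal weight [8; 9; 10]. Independent sampling and the estimates of [8] would give our upper bound when $s\le 1$ and $d>2s$, but those estimates are never better than $M^{-1/2}$. To go further, we round all of the marginals of a factor at once, using ideas from discrepancy theory, and we use optimality conditions to cancel first-order errors. The exceptional lower bound builds on the three permutations of Newman, Neiman, and Nikolov [11] and on their analysis by Franks [12].

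## 2 Prerequisites

Unless stated otherwise, each variable takes values in $\mathcal X=[0,1]^d$. A *model* on a finite hypergraph $G=(V,\mathcal A)$ is a family of continuous log-potentials $\theta_\alpha:\mathcal X^\alpha\to\mathbb R$, with objective
$$\log f(x)=\sum_{\alpha\in\mathcal A}\theta_\alpha(x_\alpha).$$
Unary potentials are hyperedges of size one. The *arity* is $\max_\alpha|\alpha|$. We write $[M]=\{1,\dots,M\}$.

For $s>0$, let $n=\lceil s\rceil-1$. The Hölder norm $\|\theta_\alpha\|_s$ is the maximum of the sup norms of the partial derivatives of order at most $n$ and the $(s-n)$-Hölder constants of those of order $n$. So $s=1$ describes Lipschitz functions, and $s=2$ describes functions with a Lipschitz gradient. Put $\|\theta\|_s=\sum_\alpha\|\theta_\alpha\|_s$. The letters $c$ and $C$ denote positive constants that depend only on the dimension, the exponents, and the bound on the arity.

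### 2.1 The MAP relaxation

A family $\tau$ of probability measures $\tau_i$ on $\mathcal X$ and $\tau_\alpha$ on $\mathcal X^\alpha$ is *locally consistent* if the $i$th marginal of $\tau_\alpha$ is $\tau_i$ whenever $i\in\alpha$. The value of the relaxation is
$$\mathrm{LP}=\sup_{\tau\text{ locally consistent}}\langle\theta,\tau\rangle,\qquad \langle\theta,\tau\rangle=\sum_\alpha\int\theta_\alpha\,d\tau_\alpha .$$
The supremum is attained, by weak compactness. Requiring densities, as in [1], gives the same value, because spreading mass uniformly over the cells of a fine grid preserves local consistency.

### 2.2 Graph covers

An *$M$-cover* of $G$ has $M$ copies of each variable and each factor. It is specified by permutations $\pi_{\alpha i}$ of $[M]$, for $i\in\alpha$: copy $m$ of $\alpha$ is attached to copy $\pi_{\alpha i}(m)$ of $i$. The best normalized value of an $M$-cover is
$$\mathrm{MAP}_M=\sup_{\pi,\,x}\ \frac1M\sum_{\alpha\in\mathcal A}\sum_{m=1}^M\theta_\alpha\Big(\big(x_i^{\pi_{\alpha i}(m)}\big)_{i\in\alpha}\Big).$$
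An assignment of $G$ can be copied to any cover, and the empirical measures of an assignment on a cover are locally consistent. Hence $\mathrm{MAP}_1\le \mathrm{MAP}_M\le\mathrm{LP}$. The relaxation is *tight* if $\mathrm{LP}=\mathrm{MAP}_1$. In this notation, the characterization in [1] reads $\mathrm{LP}=\sup_M\mathrm{MAP}_M$.

### 2.3 Transport costs

For $0<p\le2$, let $T_p(\mu,\nu)$ be the minimum of $\mathbb E|Y-Z|^p$ over all couplings of $Y\sim\mu$ and $Z\sim\nu$. It is jointly convex, and $W_p=T_p^{1/\max\{1,p\}}$ is a metric. In particular, $T_p$ obeys the triangle inequality up to a factor of two. On the torus $\mathbb R^d/\mathbb Z^d$ we write $|\cdot|_\circ$, $T_p^\circ$, and $W_p^\circ$.

We will use the following form of the Benamou–Brenier inequality [13, Theorem 8.3.1]. Let $p>1$, and let $(\rho_t)_{0\le t\le1}$ be a weakly continuous family of probability measures on $\mathcal X$ that solves $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$ in the sense of distributions on $\mathbb R^d$. Then
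$$T_p(\rho_0,\rho_1)\le\int_0^1\!\!\int|v_t|^p\,d\rho_t\,dt.\tag{1}$$

## 3 Covers of finite degree

Fix a dimension $d\ge1$, a smoothness $s>0$, and an arity bound $k\ge2$. Define the decreasing function
$$r(M)=\begin{cases}\sqrt{\log (2M)}\,/\,M,&\text{if }d=s=1\text{ and }k\ge3,\\[2pt] M^{-\min\{1,\ s/d,\ 2/d\}},&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $d,s,k$, such that the following hold for models of arity at most $k$.*

*(a) For every model and every $M\ge1$,*
$$0\le \mathrm{LP}-\mathrm{MAP}_M\le C\,\|\theta\|_s\,r(M).$$

*(b) There is a fixed hypergraph that carries, for every $M$, a model with $\|\theta\|_s\le1$ and*
$$\mathrm{MAP}_1=\mathrm{MAP}_2=\dots=\mathrm{MAP}_M\le\mathrm{LP}-c\,r(M).$$

*(c) There is a single model with $\|\theta\|_s\le1$ for which $\mathrm{LP}-\mathrm{MAP}_M\ge c\,r(M)$ holds for all $M$ if $\min\{s,2\}\le d$, and for all odd $M$ otherwise.*

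Part (a) is proved in Appendix A. The proof first chooses the $M$ values of each variable and then rounds a fractional assignment problem at each factor. Parts (b) and (c) are proved in Section 4.

### 3.1 Tightness of the MAP relaxation

Call the least $M$ with $\mathrm{MAP}_M>\mathrm{MAP}_1$ the *witness degree* of a model. It is the degree of the smallest cover that refutes tightness.

**Corollary 3.2.** *As $\varepsilon\to0$, the largest witness degree among models with $\|\theta\|_s\le1$ and $\mathrm{LP}-\mathrm{MAP}_1\ge\varepsilon$ is*
$$\Theta\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big)\ \text{ if } d=s=1 \text{ and } k\ge3,\qquad \Theta\big(\varepsilon^{-\max\{1,\ d/s,\ d/2\}}\big)\ \text{ otherwise.}$$

*Proof.* If $Cr(M)<\varepsilon$, part (a) gives $\mathrm{MAP}_M>\mathrm{MAP}_1$. If $cr(M)\ge\varepsilon$, part (b) gives a model whose witness degree exceeds $M$. ∎

### 3.2 Unbounded state spaces

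By rescaling, part (a) applies on any cube. It therefore applies on $\mathbb R^d$ whenever the relaxation has a compactly supported optimizer, with a constant that depends on the size of the support. The qualitative statement needs less.

**Corollary 3.3.** *Let the state space be $\mathbb R^d$, and suppose that the $\theta_\alpha$ are continuous with $|\theta_\alpha(x)|=O(1+|x|^q)$ for some $q\ge0$. If $\mathrm{LP}$ is defined using measures with finite $q$th moments, then $\mathrm{MAP}_M\to\mathrm{LP}$.*

*Proof.* Fix an admissible $\tau$ and project every variable onto $[-R,R]^d$. This preserves local consistency, and the value tends to $\langle\theta,\tau\rangle$ as $R\to\infty$ by dominated convergence. On the cube, approximate the $\theta_\alpha$ uniformly by polynomials and apply part (a). This gives $\liminf_M\mathrm{MAP}_M\ge\langle\theta,\tau\rangle$. The bound $\mathrm{MAP}_M\le\mathrm{LP}$ holds as before. ∎

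The identity in [1] is stated on $\mathbb R$ without a growth condition. Proposition 4.7 shows that some additional hypothesis is necessary.

## 4 Lower bounds for pairwise and higher-order models

Let $\sigma=\min\{s,2\}$. Sections 4.1–4.3 treat the case $\sigma\le d$, and Section 4.4 treats the remaining case $d=1<s$. It suffices to construct models with $\|\theta\|_s\le C$ and then divide by $C$.

### 4.1 Pairwise MRFs

We use periodic potentials, so states may be regarded as points of the torus. Let $\lambda$ be the uniform measure and
$$\psi(u)=\Big(\sum_{l=1}^d\sin^2\pi u_l\Big)^{\sigma/2}.$$
Then $\|\psi\|_s<\infty$ and $\psi(u)\ge|u|_\circ^\sigma$. For $s\ge2$, $\psi$ is a trigonometric polynomial.

Let $\mathcal G$ consist of the doubling map $D(x)=2x$ and the translations $R_e(x)=x+e/2$ for $e\in\{0,1\}^d$. The *uniformizing model* has variables $a$, $b$, and $v_g$ for $g\in\mathcal G$. Its log-potentials are
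$$-\psi(x_a-x_b),\qquad-\psi(x_{v_g}-g(x_a)),\qquad-\psi(x_{v_g}-x_b).$$
Every $g\in\mathcal G$ preserves $\lambda$. Hence $\mathrm{LP}=0$, and this value is attained with all marginals equal to $\lambda$.

**Proposition 4.1.** *In the uniformizing model, every locally consistent $\tau$ satisfies $T^\circ_\sigma(\tau_a,\lambda)\le-C\langle\theta,\tau\rangle$. Consequently, $\mathrm{MAP}_M\le-cM^{-\sigma/d}$ for all $M$.*

*Proof.* Put $\mu=\tau_a$, $\Pi=-\langle\theta,\tau\rangle$, and $W=W_\sigma^\circ$. Going around the triangle $a,v_g,b$ shows that $T_\sigma^\circ(g\mu,\mu)\le C\Pi$ for each $g$, where $g\mu$ denotes the image measure.

Let $P\nu$ be the law of a uniformly chosen $D$-preimage of a sample from $\nu$. The preimages of two points can be paired at half the distance between the points. So $P$ contracts $W$ by the factor $2^{-\min\{1,\sigma\}}$. Moreover, $P\lambda=\lambda$ and $PD\mu=2^{-d}\sum_eR_e\mu$. The triangle inequality through $PD\mu$ and $P\mu$ gives
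$$W(\mu,\lambda)\le\max_eW(\mu,R_e\mu)+W(D\mu,\mu)+2^{-\min\{1,\sigma\}}W(\mu,\lambda).$$
This proves the first claim.

If $\tau$ comes from an $M$-cover, then $\mu$ has at most $M$ atoms. Balls of radius $cM^{-1/d}$ around them cover at most half of the torus, so $T^\circ_\sigma(\mu,\lambda)\ge cM^{-\sigma/d}$. ∎

### 4.2 Scalar Lipschitz MRFs with a ternary factor

Now let $d=s=1$. Give $\Omega=\mathbb Z_3^{\mathbb N}$ the uniform product measure, and define
$$t_i(\omega)=\sum_{j\ge1}3^{-j}\big((\omega_j+i)\bmod3\big),\qquad i=0,1,2.$$
Each $t_i$ is uniform on $[0,1]$, and $t_0+t_1+t_2=3/2$. These are the limits of the three permutations in [11]. For an integer $N\ge0$, let $w(N)$ be the minimum of $\sum_j|e_j|$ over all finite representations $N=\sum_{j\ge0}e_j3^j$ with $e_j\in\mathbb Z$.

The martingale in the next proof was used by Franks [12] to bound a second moment from below. We need the first moment, and we need it for arbitrary point sets.

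**Lemma 4.2.** *For $\omega^1,\dots,\omega^N\in\Omega$, the function*
$$\Phi(\omega)=\sum_{m=1}^N\Big(\#\{i:t_i(\omega^m)\le t_i(\omega)\}-\tfrac32\Big)$$
*has mean zero and satisfies $\mathbb E|\Phi|\ge c\sqrt{w(N)}$.*

*Proof.* For almost every $\omega$, the $m$th summand is decided by the first digit $j$ at which $\omega^m$ and $\omega$ differ. It equals $1/2$ if $\omega_j^m=\omega_j-1$, and $-1/2$ if $\omega^m_j=\omega_j+1$. Let $n_{j,a}$ count the $\omega^m$ that begin with $\omega_1,\dots,\omega_{j-1},a$. Then $\Phi=\sum_j\Delta_j$, where
$$\Delta_j=\tfrac12(n_{j,\omega_j-1}-n_{j,\omega_j+1}).$$
The partial sums $\Phi_j$ form a bounded martingale with $\Phi_0=0$. Its conditional variances are $v_j=\frac1{12}\sum_{a<b}(n_{j,a}-n_{j,b})^2$, and $\Delta_j^2\le3v_j$.

The integers $e_j=\sum_an_{j,a}-3n_{j,\omega_j}$ satisfy $e_j^2\le24v_j$. Almost surely the counts are eventually zero, so telescoping gives $N=\sum_{j\ge1}3^{j-1}e_j$. Therefore
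$$\sum_jv_j\ge B:=w(N)/24\quad\text{almost surely.}$$

Assume $B>0$, and let $T$ be the first index with $v_1+\dots+v_T\ge B$. The $v_j$ are predictable, so both $T$ and $T-1$ are stopping times. Put $b_j=1$ for $j<T$ and $b_j=0$ for $j>T$, and choose $b_T\in[0,1]$ so that $\sum_j b_j^2v_j=B$. These weights are predictable. The variable $Y=\sum_jb_j\Delta_j$ lies between $\Phi_{T-1}$ and $\Phi_T$. Optional stopping therefore gives $\mathbb E|Y|\le2\,\mathbb E|\Phi|$.

We have $\mathbb EY^2=B$. Hoeffding's lemma, applied conditionally, gives $\mathbb Ee^{uY}\le e^{3u^2B/2}$ for all real $u$, so $\mathbb EY^4\le CB^2$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c\sqrt B$. ∎

The lemma is weak when $N$ is, for example, a power of three. We avoid such values by splitting the points between two blocks.

**Lemma 4.3.** *There is a $\gamma\in[1/3,2/3]$ with the following property. If $M$ is large enough, $N_1+N_2=M$, and $|N_1/M-\gamma|\le M^{-1/3}$, then $\max\{w(N_1),w(N_2)\}\ge c\log M$.*

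*Proof.* An integer in $[0,3^n]$ is determined by the coefficients $e_0,\dots,e_n$ of any of its representations. So at most $\binom{2n+2+u}{u}$ such integers have $w\le u$. For $u=\lfloor c_0n\rfloor$ with $c_0$ small, this number is at most $3^{n/10}$.

Each pair of these integers with $3^{n-1}<N_1+N_2\le3^n$ excludes a set of $\gamma$ of measure at most $2\cdot3^{-(n-1)/3}$. Since $\sum_n3^{n/5-n/3}<\infty$, almost every $\gamma$ is excluded for only finitely many $n$. ∎

Put $(l_1,\gamma_1)=(0,\gamma)$ and $(l_2,\gamma_2)=(\gamma,1-\gamma)$, and define the compact set
$$S=\big\{(l_b+\gamma_bt_i(\omega))_{i=0,1,2}:\ b\in\{1,2\},\ \omega\in\Omega\big\}.$$
Take three disjoint copies of the uniformizing model. On their three $a$-variables, add the Lipschitz log-potential $-\min_{y\in S}\sum_i|x_i-y_i|_\circ$. Choosing block $b$ with probability $\gamma_b$ and $\omega$ uniformly gives a measure on $S$ with uniform marginals. Hence $\mathrm{LP}=0$.

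**Proposition 4.4.** *This model satisfies $\mathrm{MAP}_M\le-c\sqrt{\log(2M)}/M$ for all $M$.*

*Proof.* Consider an assignment on an $M$-cover with normalized value $-\Pi$. Proposition 4.1 gives $\Pi\ge c/M$, so we may assume that $M$ is large.

Move the argument of each copy of the ternary factor to a nearest point of $S$, and record a pair $(b,\omega)$ for that point. Let $N_b$ be the number of points in block $b$. Let $\nu_i$ be the empirical measure on $[0,1]$ of the $i$th coordinates. By Proposition 4.1 and the triangle inequality,
$$T_1^\circ(\nu_i,\lambda)\le C\Pi.\tag{2}$$

Let $\eta=|N_1/M-\gamma|$. One of the arcs $[l_b,l_b+\gamma_b]$ has $\nu_0$-mass at least $\gamma_b+\eta$. In any coupling with $\lambda$, mass at least $\eta/2$ must leave the $\eta/4$-neighborhood of this arc. Hence $\Pi\ge c\eta^2$, which proves the claim if $\eta>M^{-1/3}$. Otherwise, Lemma 4.3 gives a block $b$ with $w(N_b)\ge c\log M$.

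Put $F_i(t)=M(\nu_i([0,t])-t)$, and let $\bar F_i$ be its mean over $[0,1]$. If $|g|\le1$ and $\int_0^1 g=0$, then $\int_0^tg$ is 1-Lipschitz on the circle. Integration by parts gives $\int gF_i\le MT_1^\circ(\nu_i,\lambda)$. Take $g$ to be $\frac12\operatorname{sgn}(F_i-\bar F_i)$ minus its mean. By (2),
$$\|F_i-\bar F_i\|_{L^1}\le CM\Pi.$$

Let $\Phi$ be the function of Lemma 4.2 for the points in block $b$. Because $\sum_it_i$ is constant, $\sum_iF_i(l_b+\gamma_bt_i(\omega))$ equals $\Phi(\omega)$ plus a constant, almost surely. As $\Phi$ has mean zero,
$$c\sqrt{\log M}\le\mathbb E|\Phi|\le\frac2{\gamma_b}\sum_i\|F_i-\bar F_i\|_{L^1}\le CM\Pi.\qquad∎$$

Propositions 4.1 and 4.4 prove Theorem 3.1(c) for $\sigma\le d$.

### 4.3 Hiding the gap from small covers

To obtain part (b), we add a fallback state that is as good as every small cover.

**Lemma 4.5.** *Let $\theta$ be a periodic model on a connected hypergraph, with $-K\le\theta_\alpha\le0$, $\|\theta\|_s<\infty$, and $\mathrm{LP}=0$. Suppose that $0<\varepsilon\le1$ and $\mathrm{MAP}_m\le-\varepsilon$ for all $m\le M$. Then the same hypergraph carries a model $\theta'$ with $\mathrm{LP}\ge0$ and $\mathrm{MAP}_m=-\varepsilon$ for all $m\le M$. Its norm $\|\theta'\|_s$ is bounded independently of $M$ and $\varepsilon$.*

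*Proof.* Call a state *on* if its first coordinate is less than $1/2$, and *off* otherwise. Fix smooth functions $\chi,\chi':\mathcal X\to[0,1]$ as follows. The function $\chi$ equals one on $[0,1/3]^d$ and vanishes at off states. The function $\chi'$ equals one at $\mathbf 1=(1,\dots,1)$ and vanishes at on states. With $B=|\mathcal A|K+1$, set
$$\theta'_\alpha(x)=-B+\big(B+\theta_\alpha(3x)\big)\prod_{i\in\alpha}\chi(x_i)+\Big(B-\frac{\varepsilon}{|\mathcal A|}\Big)\prod_{i\in\alpha}\chi'(x_i).$$
The norm bound is immediate. Restricting to $[0,1/3]^d$ gives $\mathrm{LP}\ge0$. Assigning $\mathbf 1$ to every variable gives the value $-\varepsilon$.

Consider any assignment on an $m$-cover with $m\le M$. Call a factor copy on or off if all of its arguments are, and *mixed* otherwise. Its value is at most $\theta_\alpha(3x)$, $-\varepsilon/|\mathcal A|$, or $-B$, respectively. Let $m_i$ and $m_\alpha$ count the on copies of $i$ and $\alpha$, and let $t_\alpha$ count the mixed copies of $\alpha$. Put $t=\sum_\alpha t_\alpha$ and $m^*=\max_im_i$. For $i\in\alpha$ we have $m_i-t_\alpha\le m_\alpha\le m_i$. By connectivity, $m_\alpha\ge m^*-t$ for every $\alpha$.

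Pad the on copies of each variable to $m^*$ copies. The on factors then extend to an $m^*$-cover by adding at most $t$ copies of each factor. So their total value is at most $-m^*\varepsilon+t|\mathcal A|K$. There are at least $m-m^*-t_\alpha$ off copies of $\alpha$, so the off factors contribute at most $-(m-m^*)\varepsilon+t$. The mixed factors contribute $-Bt$. The sum is at most $-m\varepsilon$. ∎

Applying the lemma to the models of Sections 4.1 and 4.2, with $\varepsilon=c\,r(M)$, proves Theorem 3.1(b) for $\sigma\le d$.

### 4.4 Smooth scalar MRFs

It remains to treat $d=1<s$, where $r(M)=1/M$. For part (c), take a triangle with $\theta_{ij}=(x_i-x_j)^2$, which has $\mathrm{LP}=3$. By convexity, every cover has an optimal assignment with values in $\{0,1\}$. A cover of odd degree $M$ contains an odd cycle, so $\mathrm{MAP}_M\le3-1/M$. Part (b) follows from the next result.

**Proposition 4.6.** *Let $d=1$ and $s>0$. For every $M$ there is a pairwise model on five variables with $\|\theta\|_s\le C$, $\mathrm{LP}\ge1/(8M)$, and $\mathrm{MAP}_m=0$ for all $m\le M$.*

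*Proof.* For $j\ge0$ and $b\in\{0,1\}$, choose intervals $I_{j,b}$ of length $c(j+1)^{-2}$ whose concentric doubles are disjoint subsets of $(0,1)$. Take rescaled smooth bumps $u_{j,b}$ and $v_{j,b}$ with values in $[0,1]$. The bump $u_{j,b}$ equals one on $I_{j,b}$ and is supported in its double. The bump $v_{j,b}$ equals one on the middle half of $I_{j,b}$ and is supported in $I_{j,b}$. Write $I_j=I_{j,0}\cup I_{j,1}$, $u_j=u_{j,0}+u_{j,1}$, and $v_j=v_{j,0}+v_{j,1}$.

Let $q$ be least with $2^{q-1}\ge5M$. Give each variable $i\in\mathbb Z_5$ the unary log-potential $v_0$. For $b\in\{0,1\}$, add an edge of type $b$ from $i$ to $i+1+b$ with log-potential
$$-\sum_{j<q}2^{-j}\,u_j(x_i)\big(1-v_{j+1,b}(x_{i+1+b})\big).$$
The norms of the bumps grow polynomially in $j$, so $\|\theta\|_s\le C$.

For the relaxation, put mass $2^{j-1}/(2^{q+1}-1)$ at the midpoint of $I_{j,b}$ for $0\le j\le q$. For $j<q$, the sets $I_j$ and $I_{j+1,b}$ have equal mass. On an edge of type $b$, couple these sets to each other and couple the remaining mass arbitrarily. No penalty is paid, so $\mathrm{LP}\ge5/(2^{q+1}-1)\ge1/(8M)$.

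On an $m$-cover, let $n_j$ count the variable copies with values in $I_j$. The edges of each type form a permutation of the $5m$ variable copies. So, over both types $b$, at least $2n_j-n_{j+1}$ edges start in $I_j$ and end outside $I_{j+1,b}$. The total value is thus at most
$$n_0-\sum_{j<q}2^{-j}(2n_j-n_{j+1})=2^{1-q}n_q-n_0\le1-n_0.$$
This is nonpositive if $n_0\ge1$. If $n_0=0$, the objective has no positive term. The assignment $x=0$ has value zero. ∎

Reversing this construction shows what can go wrong on the whole line.

**Proposition 4.7.** *There is a pairwise model on $\mathbb R^5$, with $f$ smooth, positive, bounded, and integrable, such that $\sup_M\mathrm{MAP}_M\le0$ while some locally consistent family of densities has value at least $2$.*

*Proof.* Use $I_{j,b}=[6j+3b,\,6j+3b+1]$ with the same graph and unary terms, and replace the edge log-potentials by
$$-\sum_{j\ge0}2^{j}\,u_{j,b}(x_i)\big(1-v_{j+1}(x_{i+1+b})\big).$$
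On a finite cover, $n_j$ is eventually zero. Counting as above bounds the value by $n_0-\sum_j2^j(n_j-2n_{j+1})=0$.

For the relaxation, spread mass $2^{-j-2}$ uniformly over the middle half of $I_{j,b}$. On an edge of type $b$, couple $I_{j,b}$ to $I_{j+1}$ and the remaining mass to $I_0$, using product densities. The value is $5/2$. These densities have finite second moments, so subtracting $\delta x_i^2$ at each variable, for small $\delta>0$, makes $f$ integrable and keeps the value above $2$. ∎

## 5 Discussion

We have found the worst-case rate at which graph covers approach the continuous MAP relaxation on a cube, for all dimensions, smoothness classes, and arities. The Gaussian case, where 2-covers decide tightness, is special. Smooth pairwise scalar models with gap $\varepsilon$ can require degree of order $1/\varepsilon$, and that order always suffices. The upper bound starts from an optimal solution of the relaxation, so it is an existence result and not a running-time bound. We have not determined the best constants, or the rates on $\mathbb R^d$ under moment conditions alone.

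## A Proof of Theorem 3.1(a)

Since $\|\theta\|_2\le C\|\theta\|_s$ for $s>2$, we may assume that $s\le2$. For $0<p\le2$, write $\delta_p=M^{-\min\{1,p/d\}}$. Taylor's theorem gives
$$\Big|\theta_\alpha(x')-\theta_\alpha(x)-\sum_{i\in\alpha}g_{\alpha i}(x)\cdot(x_i'-x_i)\Big|\le C\|\theta_\alpha\|_s\sum_{i\in\alpha}|x'_i-x_i|^s,\tag{3}$$
where $g_{\alpha i}=\nabla_i\theta_\alpha$ if $s>1$, and $g_{\alpha i}=0$ if $s\le1$.

Suppose that values $x_i^1,\dots,x_i^M$ have been chosen for every variable. For $a\in[M]^\alpha$, write $x^a=(x_i^{a_i})_{i\in\alpha}$. Let $K_\alpha$ be the maximum of $\sum_aw(a)\theta_\alpha(x^a)$ over probability vectors $w$ on $[M]^\alpha$ with uniform marginals. We first choose the values so that $\sum_\alpha K_\alpha$ is close to $\mathrm{LP}$. We then replace each $w$ by permutations.

### A.1 Choosing the values

The first lemma uses a space-filling curve in the manner of [14].

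**Lemma A.1.** *Let $Y$ be a random element of a Borel set $E\subseteq[0,1]^d$. There are points $z^1,\dots,z^M\in E$ and a uniform label $J\in[M]$, coupled with $Y$, such that $\mathbb E|Y-z^J|^p\le C\delta_p$.*

*Proof.* Let $H:[0,1]\to[0,1]^d$ be a $1/d$-Hölder surjection, such as the Hilbert curve, and put $U=\min H^{-1}(Y)$. Split the law of $U$ into $M$ consecutive blocks of mass $1/M$, dividing atoms if necessary. Let $J$ be the block that contains $U$. The blocks lie in closed intervals $I_m$ with $\sum_m|I_m|\le1$. For any choice of $z^m\in H(I_m)\cap E$,
$$\mathbb E|Y-z^J|^p\le\frac CM\sum_m|I_m|^{p/d}\le C\delta_p.\qquad∎$$

**Proposition A.2.** *The values $x_i^m$ can be chosen so that $\sum_\alpha K_\alpha\ge\mathrm{LP}-C\|\theta\|_s\delta_s$.*

*Proof.* Let $\tau$ be optimal and let $Y_i\sim\tau_i$. Define an injection $\iota:\mathcal X\to[-1,2]^d$ by replacing each coordinate equal to $0$ by $-1$ and each coordinate equal to $1$ by $2$. It does not decrease distances, and it puts distinct relatively open faces of $\mathcal X$ at distance at least one.

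Apply Lemma A.1, rescaled, to $\iota(Y_i)$ and $E=\iota(\mathcal X)$. This gives values $x_i^m$ and uniform labels $J_i$ such that $Z_i=x_i^{J_i}$ satisfies
$$\mathbb E|Z_i-Y_i|^s\le C\delta_s,\qquad\mathbb P(B_i)\le C\delta_s,$$
where $B_i$ is the event that $Y_i$ and $Z_i$ lie in different faces.

For each $\alpha$, draw $Y_\alpha\sim\tau_\alpha$, and then draw each $J_i$ from its conditional law given $Y_i$. The law of $(Y_i,J_i)$ does not depend on $\alpha$, and $K_\alpha\ge\mathbb E\theta_\alpha(Z_\alpha)$. Put $U_i=(Z_i-Y_i)1_{B_i^c}$. By (3),
$$\sum_\alpha K_\alpha\ge\mathrm{LP}+\sum_\alpha\sum_{i\in\alpha}\mathbb E\big[g_{\alpha i}(Y_\alpha)\cdot U_i\big]-C\|\theta\|_s\delta_s.$$

It remains to show that the double sum is nonnegative when $s>1$. For $t>0$, let $U_i^t=U_i$ if $Y_i-tU_i\in\mathcal X$, and let $U_i^t=0$ otherwise. The vector $U_i$ is parallel to the relatively open face containing $Y_i$, so $U_i^t\to U_i$ as $t\to0$. The laws of $(Y_i-tU_i^t)_{i\in\alpha}$ are locally consistent. Optimality of $\tau$ gives
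$$\sum_\alpha\mathbb E\big[\theta_\alpha(Y_\alpha)-\theta_\alpha(Y_\alpha-tU^t_\alpha)\big]\ge0.$$
Divide by $t$ and apply dominated convergence. ∎

If $|\alpha|\le2$, then $K_\alpha$ is attained by permutations, by the Birkhoff–von Neumann theorem. This proves part (a) for $k=2$. From now on, $k\ge3$.

### A.2 Rounding several marginals at once

The next lemma is an unbiased form of iterated rounding [15; 16], with directions chosen as in Euclidean discrepancy bounds [17].

**Lemma A.3.** *Let $w$ be a probability vector on a finite set $S$, and let $\phi_1,\dots,\phi_k$ map $S$ into Euclidean spaces. Let $\kappa_1\ge\kappa_2\ge\cdots$ be eventually zero. Suppose that, for every $q$, each $\phi_i(S)$ can be covered by $q$ balls of squared radius $\kappa_q$. Then there is a random $n\in\mathbb Z_{\ge0}^S$ with $\sum_an_a=M$, $\mathbb En=Mw$, and*
$$\mathbb E\sum_i\Big\|\sum_a(n_a-Mw_a)\phi_i(a)\Big\|^2\le\tfrac32k^2\sum_q\kappa_q.$$

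*Proof.* Write $Au=(\sum_au_a\phi_i(a))_{i\le k}$, and start from $\xi=Mw$. Suppose that $\xi$ has $\ell>0$ nonintegral coordinates. Its sum is an integer, so $\ell\ge2$. Call $q=\lceil\ell/(2k)\rceil$ the *index* of the current step.

For each $i$, partition the nonintegral coordinates into at most $q$ groups according to the covering balls. Consider the vectors supported on these coordinates that sum to zero on every group. They form a space of dimension at least $\ell-1-k(q-1)\ge\lfloor\ell/2\rfloor\ge\ell/3$. On this space, $A$ is unchanged if we subtract from each $\phi_i(a)$ the center of its ball. So its squared Frobenius norm on the space is at most $\ell k\kappa_q$. The space therefore contains a unit vector $u$ with $\|Au\|^2\le3k\kappa_q$.

Move to $\xi+tu$, where the random number $t$ has mean zero and takes the two values, one of each sign, at which a further coordinate first becomes integral. After at most $|S|$ steps we reach an integer vector $n$. The process is a martingale, it preserves the sum, and each coordinate stays between two consecutive nonnegative integers.

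Let $Q_q$ be the sum of $t^2$ over the steps of index at most $q$. These steps involve at most $2kq$ coordinates, each confined to a unit interval. Orthogonality of martingale increments gives $\mathbb EQ_q\le kq/2$. Using orthogonality again and summing by parts,
$$\mathbb E\|A(n-Mw)\|^2\le3k\sum_q(\kappa_q-\kappa_{q+1})\,\mathbb EQ_q\le\tfrac32k^2\sum_q\kappa_q.\qquad∎$$

We will apply this lemma to flows. A *network* on distinct points $z^1,\dots,z^M\in[0,1]^d$ is a connected graph on these points, oriented so that each vertex is the tail of at most five edges. An edge $e$ from $z^u$ to $z^v$ has length $\ell_e=|z^u-z^v|^p$. Distances are lengths of shortest undirected paths. Put $\Lambda=\sum_e\ell_e$. Let $\kappa_q$ be the least radius for which $q$ balls centered at vertices cover the network, and put $R=\sum_q\kappa_q$.

**Lemma A.4.** *Let $0<p\le2$. Any $M$ distinct points admit a network with*

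1. *$\Lambda+R\le CM^{1-p/d}$, if $p<d$;*
2. *$\Lambda\le1$ and $R\le C\log(2M)$, if $p=d=1$;*
3. *$\Lambda+R\le C$, if $p>d=1$ or $p=d=2$.*

*Proof.* Let $P$ be the set of points.

*The case $p<d$.* Choose nested sets $N_0\subseteq N_1\subseteq\cdots$, where $N_j$ contains one point of $P$ from each occupied dyadic cell of side $2^{-j}$. Direct an edge from each point of $N_{j+1}\setminus N_j$ to the point of $N_j$ in its level-$j$ cell. Every vertex is within distance $C2^{-jp}$ of $N_j$, so $\kappa_q\le Cq^{-p/d}$. Also, $\kappa_q=0$ for $q\ge M$, and $\Lambda\le C\sum_j\min\{2^{jd},M\}2^{-jp}$. Both bounds follow.

*The case $d=1\le p$.* Join consecutive points, so that $\Lambda\le1$. Let $N(t)$ be the number of balls of radius $t$ needed to cover the path. Choosing centers greedily from the left shows that $N(t)-1\le\sum_e\min\{1,\ell_e/t\}$. Hence
$$R=\int_0^1(N(t)-1)\,dt\le\sum_e\ell_e\big(1+\log(1/\ell_e)\big).$$
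For $p=1$, this is at most $C\log(2M)$ by concavity. For $p>1$, it is at most $C\sum_e\ell_e^{1/p}\le C$.

*The case $p=d=2$.* Let $\rho$ be the shortest-path metric of the complete graph on $P$ with squared Euclidean edge lengths. Let $h(x)=\operatorname{dist}(x,P)$ for $x\in\mathbb R^2$. The link between $\rho$ and path integrals of $h$ is known [18]; we use it to bound packing numbers. Put $\varepsilon_j=2^{1-j}$, and choose nested maximal sets $N_j\subseteq P$ with pairwise $\rho$-distances greater than $\varepsilon_j$. Then $|N_0|=1$, and $N_j=P$ for large $j$. We claim that
$$\sum_{j\ge0}\varepsilon_j|N_j|\le C.\tag{4}$$

For $u\in P$, define $\varphi_u(x)=\min_{v\in P}\big[\rho(u,v)+4|x-v|^2\big]$. Since $\rho(v,v')\le2|x-v|^2+2|x-v'|^2$, we have
$$4h(x)^2\le\varphi_u(x)\le4|x-u|^2,\qquad\varphi_u(x)+\varphi_{u'}(x)\ge\rho(u,u').$$
Comparing a minimizer $v$ with a point of $P$ nearest to $x$ gives $4|x-v|^2\le2|x-v|^2+6h(x)^2$. So along any line, $\varphi_u$ is piecewise quadratic with slope at most $8\sqrt3\,h\le14h$ in absolute value.

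For $u\in N_j$, the sets $A_u=\{\varphi_u<\varepsilon_j/2\}$ are disjoint. They lie in $[-1,2]^2\cap\{h^2\le\varepsilon_j\}$. Along each ray from $u$, we have $\varphi_u\le\varepsilon_j/4$ up to distance $\sqrt{\varepsilon_j}/4$. The integral of $h$ from there to the first exit from $A_u$ is therefore at least $\varepsilon_j/56$. Polar coordinates give $\int_{A_u}h\ge c\,\varepsilon_j^{3/2}$. Consequently,
$$\sum_j\varepsilon_j|N_j|\le C\int_{[-1,2]^2}\ \sum_{j:\,\varepsilon_j\ge h(x)^2}\frac{h(x)}{\sqrt{\varepsilon_j}}\,dx\le C,$$
because the inner sum is geometric with terms at most one. This proves (4).

Join each point of $N_{j+1}\setminus N_j$ to a $\rho$-nearest point of $N_j$, using a shortest path with as many edges as possible. The union of these paths has $\Lambda\le\sum_j\varepsilon_j|N_{j+1}|\le C$. Every vertex is within distance $2\varepsilon_j$ of $N_j$, so $R\le\sum_j2\varepsilon_j|N_{j+1}|\le C$.

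It remains to orient the edges. The closed disk whose diameter is an edge contains no third point of $P$, since a detour through such a point would add an edge without adding length. Thus we have a subgraph of the Gabriel graph, which is planar: two crossing edges would be the diagonals of a quadrilateral with four acute angles. Every planar graph has a vertex of degree at most five. Removing such vertices one at a time gives the orientation. ∎

The next lemma is a network analog of the comparison between $W_2$ and a weighted $H^{-1}$ norm [19].

**Lemma A.5.** *On a network, let $\mu$ be the uniform measure on the vertices, and let $\nu$ be a probability measure with mass $n_v/M$ at $z^v$. Let $F$ be a real flow with net inflow $n_v-1$ at each $z^v$. Then*
$$T_p(\mu,\nu)\le\frac1M\sum_e\ell_e|F_e|\quad(p\le1),\qquad T_p(\mu,\nu)\le\frac CM\sum_e\ell_e\big(1+|F_e|^p\big)\quad(1<p\le2).$$

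*Proof.* For $p\le1$, the cost is a metric, and the bound follows from Kantorovich–Rubinstein duality.

Let $p>1$. Put $\beta=1/(10M)$, and let $\lambda_e$ be the uniform probability measure on the segment $e$. Form a nonnegative measure $\eta$ from $\mu/2$ by taking mass $\beta$ from the tail of each edge $e$ and spreading it according to $\lambda_e$. This is possible because each vertex is the tail of at most five edges. Set
$$\rho_t=\eta+\tfrac12\big((1-t)\mu+t\nu\big),\qquad\bar\mu=\tfrac12(\mu+\nu).$$
Both $T_p(\mu,\rho_0)$ and $T_p(\rho_1,\bar\mu)$ are at most $\beta\Lambda$.

For an edge $e$ from $z^u$ to $z^v$, put $b_e=5F_e(z^v-z^u)$. The vector measure $\sum_eb_e\beta\lambda_e$ has divergence $(\mu-\nu)/2=-\partial_t\rho_t$. Since $\sum_e\beta\lambda_e\le\rho_t$, it has a density $v_t$ with respect to $\rho_t$. Jensen's inequality gives $\int|v_t|^pd\rho_t\le\beta\sum_e|b_e|^p$. By (1), the claimed bound holds for $T_p(\mu,\bar\mu)$.

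Finally, convexity gives $W_p(\bar\mu,\nu)\le2^{-1/p}W_p(\mu,\nu)$. The triangle inequality then gives $W_p(\mu,\nu)\le CW_p(\mu,\bar\mu)$. ∎

**Proposition A.6.** *Let $0<p\le2$, let $w$ be a probability vector on a finite set $S$, and let $\iota_1,\dots,\iota_k:S\to[0,1]^d$. There are $a^1,\dots,a^M\in S$ whose empirical measure $\hat w$ satisfies*
$$\sum_iT_p(\iota_i\hat w,\iota_iw)\le\begin{cases}C\sqrt{\log(2M)}/M,&\text{if }p=d=1,\\ C\delta_p,&\text{otherwise.}\end{cases}$$

*Proof.* Let $a\sim w$. Lemma A.1 gives uniform labels $J_i$ and points $z_i^v$ with $\mathbb E|\iota_i(a)-z_i^{J_i}|^p\le C\delta_p$. After a small perturbation, the points $z_i^1,\dots,z_i^M$ are distinct. Build the network of Lemma A.4 on them.

Give the flows on this network the Euclidean norm $\|F\|^2=\sum_e\ell_eF_e^2$. Let $\phi_i(v)$ be the projection of a unit flow from $z_i^1$ to $z_i^v$ onto the orthogonal complement of the circulations. Then $\phi_i(v)-\phi_i(u)$ is the unit flow from $z_i^u$ to $z_i^v$ of least norm. In particular, its squared norm is at most the network distance between these vertices.

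Apply Lemma A.3 to the law of the tuple $(a,J_1,\dots,J_k)$ and the maps $\phi_i(J_i)$, taking $\kappa_q$ to be the sum of the covering radii of the $k$ networks. We obtain $M$ random tuples whose expected empirical measure is this law. Let $\hat w$ be the empirical measure of their first entries, and let $n_{i,v}$ count the tuples with $J_i=v$. The flow $F_i=\sum_v(n_{i,v}-1)\phi_i(v)$ has net inflow $n_{i,v}-1$ at $z_i^v$, and
$$\mathbb E\sum_i\|F_i\|^2\le C\sum_iR_i.$$

Let $\mu_i$ and $\nu_i$ be the corresponding measures of Lemma A.5. That lemma gives $T_p(\mu_i,\nu_i)\le C(\Lambda_i+\|F_i\|^2)/M$. When $p=d=1$, it also gives $T_1(\mu_i,\nu_i)\le\|F_i\|/M$, by the Cauchy–Schwarz inequality. By Lemma A.4, $\mathbb E\,T_p(\mu_i,\nu_i)$ satisfies the claimed bound.

We also have $T_p(\mu_i,\iota_iw)\le C\delta_p$, and unbiasedness gives $\mathbb E\,T_p(\iota_i\hat w,\nu_i)\le C\delta_p$. So the proposition holds in expectation, and hence for some outcome. ∎

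### A.3 Choosing the permutations

**Proposition A.7.** *For any values $x_i^m$ and any factor $\alpha$, there are permutations $\pi_i$ of $[M]$, for $i\in\alpha$, such that*
$$\frac1M\sum_m\theta_\alpha\Big(\big(x_i^{\pi_i(m)}\big)_{i\in\alpha}\Big)\ge K_\alpha-C\|\theta_\alpha\|_s\,r(M).$$

*Proof.* Scale $\theta_\alpha$ so that its norm is a constant small enough that $|g_{\alpha i}|\le1$ and the coefficient on the right of (3) is at most one. Let $w$ attain $K_\alpha$, and let $S$ be its support. Finite linear programming duality gives numbers $\zeta_i(v)$ with $K_\alpha=\frac1M\sum_{i,v}\zeta_i(v)$, such that
$$\operatorname{slack}(b)=\sum_i\zeta_i(b_i)-\theta_\alpha(x^b)$$
is nonnegative on $[M]^\alpha$ and zero on $S$. The amount by which a choice of permutations falls short of $K_\alpha$ is its average slack.

For $a\in S$, write $y_i(a)=x_i^{a_i}$ and $g_i(a)=g_{\alpha i}(x^a)$. For $a,a'\in S$, let $\Delta$ denote the value at $a'$ minus the value at $a$. Replace the $i$th entry of $a$ by $a'_i$, and then do the reverse. Nonnegativity of the two slacks, together with (3), gives
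$$g_i(a)\cdot\Delta y_i-|\Delta y_i|^s\le\zeta_i(a'_i)-\zeta_i(a_i)\le g_i(a')\cdot\Delta y_i+|\Delta y_i|^s.\tag{5}$$
In particular,
$$D_i(a,a'):=\Delta g_i\cdot\Delta y_i+2|\Delta y_i|^s\ge0.$$
Put $c_i(a,v)=\min\{D_i(a,a'):a'\in S,\ a'_i=v\}$. The set is nonempty because $w$ has uniform marginals. Subtracting $\operatorname{slack}(a)=0$ and using (3) and (5), we obtain
$$\operatorname{slack}(b)\le\sum_ic_i(a,b_i)\qquad\text{for all }a\in S,\ b\in[M]^\alpha.\tag{6}$$

Set aside for now the case in which $d\ge2$ and $1<s<2$. In each other case we find an exponent $p$ and maps $\iota_i:S\to\mathbb R^d$, bounded by $C$, such that
$$D_i(a,a')\le C|\iota_i(a)-\iota_i(a')|^p.\tag{7}$$
We drop the subscript $i$ while doing so.

*If $s\le1$,* take $\iota=y$ and $p=s$.

*If $s=2$,* take $\iota=g+3y$ and $p=2$. This is Minty's change of variables [20]. Indeed,
$$|\Delta\iota|^2=|(\Delta g+2\Delta y)+\Delta y|^2\ge4(\Delta g+2\Delta y)\cdot\Delta y=4D.$$

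*If $d=1$ and $1<s<2$,* put $\beta=s-1$ and $p=1+\beta/2$. Order $S$ by $y$, breaking ties by $g$. Since $D\ge0$, we have $\Delta g\ge-2(\Delta y)^\beta$ whenever $a$ precedes $a'$. For $h\in\{1,\frac12,\frac14,\dots\}$, the function $u_h=g+2h^{\beta-1}y$ therefore has $\Delta u_h\ge-2h^\beta$ on such pairs. Its running maximum $U_h$ is nondecreasing and satisfies $u_h\le U_h\le u_h+2h^\beta$ and $|U_h|\le3h^{\beta-1}$. Define
$$\iota=y+\sum_hhU_h,$$
which is bounded by $C$. If $a$ precedes $a'$ and $t=\Delta\iota$, then $0\le\Delta y\le t$ and $\Delta g\le\Delta u_h\le t/h+2h^\beta$ for every $h$. If $t=0$, then $D=0$. Otherwise, taking $h$ comparable to $\sqrt t$ gives $D\le Ct^{1+\beta/2}$. Since $D$ is symmetric, (7) follows.

Rescale the $\iota_i$ into the unit cube and apply Proposition A.6. In each of the three cases, its bound is $Cr(M)$. We obtain $a^1,\dots,a^M\in S$ and, by (7), for each $i$ a coupling of a uniform $m\in[M]$ with $a'\sim w$ such that $\mathbb E\,D_i(a^m,a')\le Cr(M)$. The pair $(m,a'_i)$ has uniform marginals. By the Birkhoff–von Neumann theorem, some permutation $\pi_i$ satisfies
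$$\frac1M\sum_mc_i\big(a^m,\pi_i(m)\big)\le Cr(M).$$
By (6), these permutations have average slack at most $Cr(M)$.

Finally, let $d\ge2$ and $1<s<2$. Whitney's extension theorem extends $\theta_\alpha$ to the whole space with Hölder norm at most $C$ [21, Chapter VI]. Convolving with a smooth, even, compactly supported kernel at scale $h\le 1$ gives a function $\tilde\theta$ with $\|\tilde\theta-\theta_\alpha\|_\infty\le Ch^s$ and $\|\tilde\theta\|_2\le Ch^{s-2}$. The case $s=2$, applied to $\tilde\theta$, gives permutations whose shortfall for $\theta_\alpha$ is at most $C(h^s+h^{s-2}M^{-2/d})$. Take $h=M^{-1/d}$. ∎

Choose the values by Proposition A.2 and the permutations at each factor by Proposition A.7. Together they define an assignment on an $M$-cover. Since $\delta_s\le Cr(M)$, its normalized value is at least $\mathrm{LP}-C\|\theta\|_s\,r(M)$. This completes the proof of Theorem 3.1. ∎

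## References

[1] N. Ruozzi. Exactness of approximate MAP inference in continuous MRFs. In *Advances in Neural Information Processing Systems (NIPS)*, 2015.

[2] Y. Wald and A. Globerson. Tightness results for local consistency relaxations in continuous MRFs. In *Uncertainty in Artificial Intelligence (UAI)*, 2014.

[3] P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078, 2005.

[4] N. Ruozzi and S. Tatikonda. Message-passing algorithms: Reparameterizations and splittings. *IEEE Transactions on Information Theory*, 59(9):5860–5881, 2013.

[5] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14:2287–2314, 2013.

[6] N. Ruozzi. A lower bound on the partition function of attractive graphical models in the continuous case. In *Artificial Intelligence and Statistics (AISTATS)*, pages 1048–1056, 2017.

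[7] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers. Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. arXiv:2107.06028, 2021.

[8] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

[9] J. Chevallier. Uniform decomposition of probability measures: Quantization, clustering and rate of convergence. *Journal of Applied Probability*, 55(4), 2018.

[10] B. Seeger. Error estimates for deterministic empirical approximations of probability measures. arXiv:2510.03451, 2025.

[11] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Foundations of Computer Science (FOCS)*, pages 253–262, 2012.

[12] C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. arXiv:1811.01102, 2018.

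[13] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[14] L. K. Platzman and J. J. Bartholdi III. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, 36(4):719–737, 1989.

[15] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[16] N. Bansal. On a generalization of iterated and randomized rounding. In *Symposium on Theory of Computing (STOC)*, 2019.

[17] K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860, 2017.

[18] T. Chu, G. L. Miller, and D. Sheehy. Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. arXiv:1709.07797, 2017.

[19] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24(4), 2018.

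[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[21] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
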